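# Hessian-aware Scalings of Gradient Descent: A Short Proof of the Unit Step Size Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smee, Roosta and Wright showed that a gradient step, scaled with one Hessian-vector product, passes the Armijo test with unit step size once the gradient norm is below an explicit threshold. We give a direct proof of this theorem with the same hypotheses and constants. It consists of one scalar inequality and two substitutions, and it needs no auxiliary lemma. The inequality is attained, so the threshold is optimal. The same calculation covers inexact Hessians and shortens the global and local convergence analyses. For the local results, continuity of the Hessian turns out to be enough.

## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^d} f(x) \tag{1}
$$

for a $C^2$ function $f$ with $\inf f>-\infty$. Convexity is not assumed. Write $g=g(x)=\nabla f(x)$ and $H=H(x)=\nabla^2f(x)$, with a subscript $k$ for values at $x_k$.

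A line search along $-g$ has no natural starting value. Smee, Roosta and Wright [10] supply one through the iteration

$$
x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-s_kg_k, \tag{2}
$$

where the scaling $s_k>0$ is selected using $H_kg_k$. Their main theorem says that $\alpha_k=1$ gives sufficient decrease whenever $\|g_k\|$ is small.

Their proof has four stages. It orders and bounds the scalings, and then verifies a second-order descent condition for each of five scalings. It next derives ranges of acceptable step sizes in terms of $\|p\|$, and finally converts these into a condition on $\|g\|$. This raises a question: *can the threshold be read off directly?*

It can, from the ratio of the actual decrease to the decrease predicted by the linear model. With $\kappa=\langle g,Hg\rangle/\|g\|^2$ and $L_2$ the smoothness constant of the Hessian, this ratio satisfies

$$
\frac{f(x)-f(x-sg)}{s\|g\|^2}\ \ge\ 1-\frac{s\kappa}{2}-\frac{L_2\|g\|s^2}{6}. \tag{3}
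$$

For the three adaptive scalings in [10], the product $s\kappa$ is a power of a cosine. The two terms of the threshold then come from the two possible signs of $\kappa$.

**Contributions.**

1. We give a short, self-contained proof of the unit step size guarantee at full strength. The statement is Theorem 3.2, and **the entire proof is Appendix A.1**.
2. In Section 3.1, we also show that the threshold is optimal. We recover the inexact Hessian version of the guarantee and the $\mathcal O(\varepsilon^{-2})$ complexity bound from (3).
3. In Section 3.2, we obtain the two local convergence theorems of [10] without a Lipschitz condition on the Hessian, and we correct one rate constant.

## 2 Hessian-aware Scaling

We first recall the method of [10] and then describe where our ingredients come from. Norms are Euclidean or spectral. A positive number divided by a vanishing smoothness constant is read as $+\infty$.

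### 2.1 The Method

The method distinguishes strong positive curvature (SPC), limited positive curvature (LPC) and negative curvature (NC) along the gradient. Under SPC it uses the conjugate gradient, geometric mean or minimum residual scaling:

$$
s^{\rm CG}=\frac{\|g\|^2}{\langle g,Hg\rangle},\qquad
s^{\rm GM}=\frac{\|g\|}{\|Hg\|},\qquad
s^{\rm MR}=\frac{\langle g,Hg\rangle}{\|Hg\|^2}. \tag{4}
$$

> **Algorithm 1 (Scaling selection [10]).**
> Fix $\sigma>0$, $\;0<s^{\rm LPC}_{\min}<1/\sigma$ and $0<s^{\rm NC}_{\min}\le s^{\rm NC}_{\max}<\infty$.
>
> - SPC: if $\langle g,Hg\rangle>\sigma\|g\|^2$, take any $s\in\{s^{\rm CG},s^{\rm GM},s^{\rm MR}\}$.
> - LPC: if $0\le\langle g,Hg\rangle\le\sigma\|g\|^2$, take any $s\in[s^{\rm LPC}_{\min},1/\sigma]$.
> - NC: if $\langle g,Hg\rangle<0$, take any $s\in[s^{\rm NC}_{\min},s^{\rm NC}_{\max}]$.
>
> Return $p=-sg$.

### 2.2 Related Works

**Unit Step Size Guarantees.** The theorem we reprove is [10, Theorem 3.3], and we know of no proof other than the one in [10, Appendix B.2]. The closest classical argument is the analysis of Newton's method by Boyd and Vandenberghe [1, Section 9.5.3]. They restrict a strongly convex function to the search line, bound its second derivative and integrate twice. We borrow this device. The resulting cubic bound is also the directional form of [7, Lemma 1].

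**Quadratic Problems.** On convex quadratics, $s^{\rm CG}$ and $s^{\rm MR}$ are the steepest descent and minimal gradient steps [3], and $s^{\rm GM}$ is the step of Dai and Yang [2]. It is well known that $s^{\rm MR}/s^{\rm CG}$ is a squared cosine. This ratio underlies the adaptive step size rules of Zhou, Gao and Dai [12]; see also [4, Section 4.1].

**Curvature Along the Gradient.** Royer and Wright [9] choose search directions by a three-way test on $\kappa$. Tupitsa [11] combines $\kappa$ with a cubic bound along the gradient. For a different step size rule, that work obtains decreases of order $\|g\|^2$ or $\|g\|^{3/2}$, the same two regimes as in Proposition 3.7. Mishkin et al. [6] and Galli et al. [5] study first-order smoothness along the step.

## 3 Convergence Analyses

Section 3.1 states the main theorem and its global consequences, and Section 3.2 treats local rates. The proofs are in Appendix A.

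### 3.1 Unit Step Size Guarantee and Global Convergence

Fix $\rho\in(0,1/2)$. The Armijo condition on a step size $\alpha>0$ is

$$
f(x+\alpha p)\le f(x)+\rho\alpha\langle p,g\rangle. \tag{5}
$$

> **Algorithm 2 (Scaled gradient descent [10]).**
> Fix $x_0$, $\varepsilon>0$ and $\theta\in(0,1)$. While $\|g_k\|\ge\varepsilon$:
>
> 1. Obtain $p_k$ from Algorithm 1 and test (5) at $\alpha=1$.
> 2. If this test fails, multiply $\alpha$ by $\theta$ until (5) holds.
> 3. If instead it succeeds and the case is NC, divide $\alpha$ by $\theta$ until (5) fails, and keep the last successful value.
> 4. Apply (2) with $\alpha_k=\alpha$.

We use the smoothness hypothesis of [10] unchanged.

**Assumption 3.1 (Hessian Directional Smoothness).** For some $L_2\in[0,\infty)$,

$$
\|H(x-tg(x))-H(x)\|\le tL_2\|g(x)\|\qquad\text{for all }x\in\mathbb R^d,\ t\ge0.
$$

**Theorem 3.2 (Unit Step Size Guarantee [10]).** *Under Assumption 3.1, every direction $p$ that Algorithm 1 can return satisfies (5) with $\alpha=1$, provided that*

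$$
\|g\|\le\min\left\{\frac{6\sigma^2(1/2-\rho)}{L_2},\ \frac{6(1-\rho)}{L_2(s^{\rm NC}_{\max})^2}\right\}. \tag{6}
$$

*Remark 3.3 (Comparison of the proofs).* Both proofs ultimately rest on Taylor's formula and the Cauchy–Schwarz inequality. The second-order descent condition $\langle g,p\rangle+\langle p,Hp\rangle\le0$ of [10] is equivalent to $s\kappa\le1$. In this form, a single observation replaces both the chain of scaling bounds and the five descent verifications in [10, Propositions 2.2 and 2.3]. The two derivations of step size ranges, and the conversion from $\|p\|$ to $\|g\|$, are not needed at all.

Neither term of (6) can be improved.

**Proposition 3.4 (Optimality of the Threshold).** *Fix $L_2>0$, $\rho$ and the parameters of Algorithm 1, and let $\gamma$ exceed the right side of (6). There is a $C^2$ function on $\mathbb R$, bounded below and satisfying Assumption 3.1, such that $|g(0)|=\gamma$ and some output of Algorithm 1 at $x=0$ violates (5) with $\alpha=1$.*

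The guarantee for inexact Hessians in [10, Appendix B.7] requires no separate analysis.

**Proposition 3.5 (Inexact Hessian [10]).** *Let Assumption 3.1 hold, and run Algorithm 1 with a matrix $\tilde H$ in place of $H$, where $|\langle g,(H-\tilde H)g\rangle|\le\Delta\|g\|^2$. Then (5) holds with $\alpha=1$ if*

$$
L_2\|g\|\le6\min\left\{\sigma^2\Big(\frac12-\rho-\frac{\Delta}{2\sigma}\Big),\ \frac{1-\rho-s^{\rm NC}_{\max}\Delta/2}{(s^{\rm NC}_{\max})^2}\right\}.
$$

For global convergence, [10] adds a hypothesis that keeps the scalings away from zero.

**Assumption 3.6 (Hessian-gradient Directional Smoothness).** For some $L_1\in[0,\infty)$, we have $\|Hg\|\le L_1\|g\|$ at every point where $\langle g,Hg\rangle>0$.

**Proposition 3.7 (Global Convergence).** *Let Assumptions 3.1 and 3.6 hold, and put $s_{\min}=\min\{s^{\rm LPC}_{\min},s^{\rm NC}_{\min},\sigma/L_1^2\}$. The number of iterations of Algorithm 2 is at most*

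$$
\frac{f(x_0)-\inf f}{\rho}\,\max\left\{\frac{\varepsilon^{-2}}{s_{\min}},\ \frac{\varepsilon^{-3/2}}{\theta}\sqrt{\frac{L_2}{3-6\rho}}\right\}.
$$

For $\varepsilon<1$ this gives the $\mathcal O(\varepsilon^{-2})$ rate of [10, Proposition 3.6]. One decrease estimate serves all three curvature cases, and $L_2$ enters only the lower-order term.

### 3.2 Local Convergence

Suppose $g(x^\star)=0$ and $H(x^\star)\succ0$. Let $B_r$ be the closed ball of radius $r$ about $x^\star$, and choose $r,\mu,M>0$ with

$$
\mu I\preceq H(x)\preceq MI\qquad\text{for all }x\in B_r. \tag{7}
$$

The next two results correspond to [10, Theorems 3.7 and 3.9]. Here they need neither Assumption 3.1 nor Assumption 3.6.

**Theorem 3.8.** *If $x_0$ is close enough to $x^\star$, every iteration of Algorithm 2 uses $\alpha_k=1$ and satisfies*

$$
f(x_{k+1})-f(x^\star)\le(1-\tau)\big(f(x_k)-f(x^\star)\big).
$$

*Here $\tau=2\rho\mu/M$ if $\sigma<\mu$, and $\tau=2\rho\mu\min\{1/M,s^{\rm LPC}_{\min}\}$ otherwise.*

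*Remark 3.9.* The statement in [10] has a maximum in place of this minimum. The proof there yields the minimum, and the version with the maximum is false. Take $f(x)=(x_1^2+9x_2^2)/2$, so that $\mu=1$ and $M=9$, and let $\sigma=1$, $s^{\rm LPC}_{\min}=9/10$ and $\rho=1/4$. For any $a\ne0$, the unit CG step is accepted and sends $a(1,1/9)$ to $\frac45a(1,-1/9)$. It multiplies $f$ by $0.64$, whereas the maximum would give $1-\tau=0.55$.

**Theorem 3.10.** *Let $\frac{M-\mu}{M+\mu}<q<1$. If $x_0$ is close enough to $x^\star$, the iteration $x_{k+1}=x_k-s_k^{\rm MR}g_k$ satisfies $\|g_{k+1}\|\le q\|g_k\|$ for as long as $g_k\ne0$.*

## 4 Conclusions

The unit step size guarantee follows directly from the scalar inequality (3). Since (3) can hold with equality, the short argument loses nothing in the constants.

**Limitations and Future Directions.** The method and the main theorem belong to [10], and our tools are classical. Our contribution to that theorem is a more economical proof, together with its optimality. Proposition 3.4 shows that Assumption 3.1 alone cannot guarantee unit steps at larger gradient norms. Explaining their frequent acceptance in the experiments of [10] will therefore need more information about the objective or the trajectory.

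## A Additional Material for Section 3

### A.1 Proof of Theorem 3.2

*Proof.* If $g=0$, then $p=0$ and (5) holds. Otherwise put $\kappa=\langle g,Hg\rangle/\|g\|^2$ and $\varphi(t)=f(x-tg)/\|g\|^2$. Then $\varphi'(0)=-1$, and Assumption 3.1 gives

$$
\varphi''(t)=\frac{\langle g,H(x-tg)g\rangle}{\|g\|^2}\le\kappa+L_2\|g\|t\qquad(t\ge0).
$$

Integrating twice, we get for $t>0$

$$
R(t):=\frac{f(x)-f(x-tg)}{t\|g\|^2}\ \ge\ 1-\frac{t\kappa}{2}-\frac{L_2\|g\|t^2}{6}. \tag{8}
$$

Condition (5) with $\alpha=1$ says exactly that $R(s)\ge\rho$.

If $\kappa<0$, then $s\le s^{\rm NC}_{\max}$, so (8) and (6) give $R(s)\ge1-(1-\rho)=\rho$.

If $\kappa\ge0$, then $s\max\{\kappa,\sigma\}\le1$. For $\kappa\le\sigma$ this is the LPC rule. For $\kappa>\sigma$ it holds because, by (4),

$$
(s^{\rm CG}\kappa,\ s^{\rm GM}\kappa,\ s^{\rm MR}\kappa)=(1,\ c,\ c^2),\qquad c=\frac{\langle g,Hg\rangle}{\|g\|\,\|Hg\|}\in(0,1]. \tag{9}
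$$

So (8) and (6) give $R(s)\ge1-\frac12-(\frac12-\rho)=\rho$. ∎

The remaining subsections concern only the supplementary results.

### A.2 Proofs of Propositions 3.4 and 3.5

*Proof of Proposition 3.4.* For $\kappa\in\mathbb R$, let

$$
f(y)=-\gamma y+\frac\kappa2y^2+\frac{L_2}{6}|y|^3.
$$

This function is bounded below, and $f''(y)=\kappa+L_2|y|$ is $L_2$-Lipschitz. At $x=0$ we have $g=-\gamma$ and $H=\kappa$, and (8) is an equality.

If $\gamma$ exceeds the first term of (6), take $\kappa$ slightly above $\sigma$. All three scalings in (4) equal $1/\kappa$, and $R(1/\kappa)=\frac12-L_2\gamma/(6\kappa^2)<\rho$.

If $\gamma$ exceeds the second term, take $s=s^{\rm NC}_{\max}$. As $\kappa\uparrow0$, we have $R(s)\to1-L_2\gamma s^2/6<\rho$. Hence any negative $\kappa$ close enough to zero works. ∎

*Proof of Proposition 3.5.* Assume $g\ne0$ and put $\tilde\kappa=\langle g,\tilde Hg\rangle/\|g\|^2$. Since $\kappa\le\tilde\kappa+\Delta$, (8) gives

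$$
R(s)\ge1-\frac{s\tilde\kappa}{2}-\left(\frac{s\Delta}{2}+\frac{L_2\|g\|s^2}{6}\right).
$$

If $\tilde\kappa<0$, then $s\le s^{\rm NC}_{\max}$, and the bracket is at most $1-\rho$ by hypothesis. If $\tilde\kappa\ge0$, the LPC rule and (9), applied to $\tilde H$, give $s\max\{\tilde\kappa,\sigma\}\le1$. The bracket is then at most $\frac12-\rho$. In both cases $R(s)\ge\rho$. ∎

### A.3 Proof of Proposition 3.7

*Proof.* Every scaling satisfies $s\kappa\le1$, by Appendix A.1 when $\kappa\ge0$ and trivially otherwise. Every scaling also satisfies $s\ge s_{\min}$, since under SPC, (9) and Assumption 3.6 give

$$
s\ge s^{\rm MR}=\frac{\kappa\|g\|^2}{\|Hg\|^2}\ge\frac{\sigma}{L_1^2}.
$$

Put $T=\sqrt{(3-6\rho)/(L_2\|g\|)}$. For $0<t\le\min\{s,T\}$, (8) gives $R(t)\ge\frac12-L_2\|g\|t^2/6\ge\rho$. Condition (5) is $R(\alpha s)\ge\rho$, so backtracking terminates with $\alpha s\ge\min\{s,\theta T\}$. Forward tracking terminates because $f$ is bounded below, and it returns $\alpha\ge1$.

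Each iteration therefore lowers $f$ by at least

$$
\rho\alpha s\|g\|^2\ge\rho\min\left\{s_{\min}\varepsilon^2,\ \theta\sqrt{\frac{3-6\rho}{L_2}}\;\varepsilon^{3/2}\right\}.
$$

These decreases sum to at most $f(x_0)-\inf f$. ∎

### A.4 Proofs of Theorems 3.8 and 3.10

Both proofs adapt the standard analysis of gradient descent under strong convexity [8]. By (7) and Taylor's formula, every $x\in B_r$ satisfies

$$
\mu\|x-x^\star\|\le\|g\|,\qquad
\frac\mu2\|x-x^\star\|^2\le f(x)-f(x^\star)\le\frac{\|g\|^2}{2\mu}. \tag{10}
$$

The first bound follows from $\langle g,x-x^\star\rangle\ge\mu\|x-x^\star\|^2$. The last follows by completing the square in $f(x^\star)\ge f(x)+\langle g,x^\star-x\rangle+\frac\mu2\|x^\star-x\|^2$.

Given $\eta>0$, use the continuity of $H$ to choose $\delta\in(0,r]$ such that $\|H(y)-H(z)\|\le\eta\mu$ for all $y,z\in B_\delta$. The set

$$
V=\{x\in B_\delta:\ \|g(x)\|\le\mu\delta/2\}
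$$

is a neighborhood of $x^\star$. Let $x\in V$ with $g\ne0$, and let $s>0$ satisfy $s\kappa\le1$. Then $s\le1/\mu$, so both $\|x-x^\star\|$ and $s\|g\|$ are at most $\delta/2$. Hence

$$
x-tg\in B_\delta\quad\text{and}\quad\|H(x-tg)-H\|\le\eta\mu\qquad(0\le t\le s). \tag{11}
$$

*Proof of Theorem 3.8.* Take $\eta=1-2\rho$. At $x\in V$ with $g\neq0$, (11) gives $\varphi''\le\kappa+\eta\mu$ on $[0,s]$. Thus

$$
R(s)\ge1-\frac{s(\kappa+\eta\mu)}2\ge1-\frac{1+\eta}{2}=\rho.
$$

NC does not occur in $V$, so Algorithm 2 uses $\alpha=1$.

By (10), the neighborhood $U=\{x\in B_\delta:f(x)-f(x^\star)\le b\}$ lies in $V$ for small $b>0$. A step from $U$ stays in $B_\delta$ and lowers $f$, so it stays in $U$. For $x_0\in U$, (5) and (10) now give

$$
f(x_{k+1})-f(x^\star)\le(1-2\rho\mu s_k)\big(f(x_k)-f(x^\star)\big).
$$

Under SPC we have $s_k\ge s_k^{\rm MR}\ge1/M$, by (9) and $H_k^2\preceq MH_k$. LPC can occur only if $\sigma\ge\mu$, and then $s_k\ge s^{\rm LPC}_{\min}$. ∎

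*Proof of Theorem 3.10.* Put $q_0=(M-\mu)/(M+\mu)$ and take $\eta=q-q_0$. Let $x\in V$ with $g\ne0$, and let $s=s^{\rm MR}$. Identity (9) holds whenever $\kappa>0$, so $s\kappa\le1$. Since $s$ minimizes $t\mapsto\|g-tHg\|$, comparison with $t=2/(M+\mu)$ gives $\|g-sHg\|\le q_0\|g\|$. By (11),

$$
\|g(x-sg)\|\le\|g-sHg\|+\int_0^s\big\|(H(x-tg)-H)g\big\|\,dt\le(q_0+s\eta\mu)\|g\|\le q\|g\|.
$$

The new point lies in $B_\delta$ and has a smaller gradient norm, so it lies in $V$. The claim follows by induction from any $x_0\in V$. ∎
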